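# Unbiased Best-of-$N$ Evaluation: Sharp Risk at Every Pool Size and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A Best-of-$N$ policy that ranks candidates by $J$ noisy scores can be evaluated without bias from an $M\times K$ score matrix when $J<K$. Shah and Li (2026) found the order of the Gaussian unbiased minimax risk for fixed $M,N$ and $J=K-1$, and its constant for $M=N=2$. We determine this risk for all $M\ge N\ge2$ and $1\le J<K$. It equals
$$
\frac{\sigma^2}{K}\left[\frac{\kappa_{M,N}\,J}{\sqrt{\pi(K^2-J^2)}}+O\!\left(\frac{N\log N}{M}\right)\right],
$$
where $\kappa_{M,N}\asymp(N/M)^2\sqrt{\log N}$ is an explicit combination of expected normal order statistics and the implied constants are universal. The remainder has the same order as the minimax risk with bias allowed, which we also determine. The formula is therefore asymptotically exact whenever unbiasedness costs more than a constant factor. Cyclic splitting attains it without knowing $\sigma$. For $J/K$ close to one, equal means are exactly least favorable, which gives the minimax risk at finite $K$. For unequal variances and sub-Gaussian scores we prove matching bounds in all four parameters, with $N/M$ in place of $(N/M)^2$.

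## 1 Introduction

Best-of-$N$ (BoN) asks a judge to score $N$ candidates and keeps the top one. When the judge is noisy, the winner's own scores are optimistic, so evaluation needs scores that played no part in the choice.

Shah and Li (2026) study this problem with $K$ recorded scores for each of $M$ candidates and a policy that selects with $J$ scores. They show that a distribution-free unbiased estimate of the policy value exists exactly when $J<K$. Their main risk result (their Theorem 3) treats Gaussian scores with common variance $\sigma^2$, fixed $M,N$, and $J=K-1$. It gives minimax order $\sigma^2/\sqrt K$ for unbiased estimators and $\sigma^2/K$ for arbitrary ones. The leading constants in their two unbiased bounds differ by a factor of order $M^4/N$ and agree only at $M=N=2$. They leave open the risk when all means tie, the worst-case means, growing pools, unequal variances, and other score laws.

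We give one risk formula for all $M,N,J,K$, with a universal error bound (Theorem 1). It supplies the sharp constant for every pool. It also shows that unbiasedness multiplies the minimax risk by a factor of order
$$
1+\frac NM\sqrt{\frac{K}{(K-J)\log N}}.
$$
The $\sqrt K$ penalty at $J=K-1$ thus disappears once $M$ is of order $N\sqrt{K/\log N}$.

When $J/K$ is close to one, the worst case has all $M$ means equal, and we obtain the minimax risk exactly (Theorem 2). If candidates may have different variances, a large pool helps less. We determine that rate too, and it holds over the whole sub-Gaussian class (Theorem 3).

Section 2 fixes notation and Section 3 describes the estimators. Section 4 states the risk theorems, and Section 5 draws consequences for evaluation design. Complete proofs are in the appendices.

## 2 Problem setup

We use the model of Shah and Li, conditional on the candidate pool. Throughout, $M\ge N\ge2$ and $1\le J<K$.

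**Assumption 1 (Independent scores).** The entries of $R\in\mathbb R^{M\times K}$ are independent and integrable. The entries of row $m$ share a law with mean $\mu_m$.

For a vector of keys $y\in\mathbb R^M$, let $q_m(y)$ be the probability that $m$ belongs to a uniform size-$N$ subset $S$ and has the largest key there. Ties are broken uniformly. For a set $I$ of columns, $\bar R_I$ is the vector of row means over $I$.

**Definition 1 (Policy value).** For any $I$ of size $J$, put $\Theta^{(J)}=\mathbb E[\mu\cdot q(\bar R_I)]$.

We abbreviate
$$
p=\frac NM,\qquad p_2=\frac{N(N-1)}{M(M-1)},\qquad L=\log N,\qquad r=\frac JK,\qquad s=K-J.
$$
Then $0\le q_m\le p$, $\sum_mq_m=1$, and $p^2/2\le p_2\le p^2$. With distinct keys, the candidate of ascending rank $i$ has weight $w_i=\binom{i-1}{N-1}/\binom MN$. Hence $q=\nabla f$ away from ties, where
$$
f(y)=\mathbb E_S\max_{m\in S}y_m=\sum_iw_iy_{(i)}.
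$$

In the *Gaussian model*, $R_{m,k}\sim\mathcal N(\mu_m,\sigma^2)$ with $\mu\in\mathbb R^M$ and known $\sigma>0$. Define
$$
\mathcal R^{\rm all}=\inf_U\sup_\mu\mathbb E(U-\Theta^{(J)})^2 .
$$
Let $\mathcal R^{\rm unb}$ be the same infimum over estimators that are integrable and unbiased at every $\mu$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, are universal.

## 3 Balanced split estimators

A distribution on size-$J$ column sets $I$ is *balanced* if each column lies in $I$ with probability $r$. The associated *balanced split estimator* is
$$
\widehat\Theta=\mathbb E_I\big[\bar R_{I^c}\cdot q(\bar R_I)\big].\tag{1}
$$
It is unbiased because $\bar R_{I^c}$ has mean $\mu$ and is independent of $\bar R_I$.

The cyclic estimator of Shah and Li takes $I$ uniform on the $K$ cyclic blocks of length $J$. It is balanced, and they compute it in $O(MK\log M)$ operations. Their average over all splits is also balanced. At $J=K-1$ both equal the leave-one-out estimator that they call *Holdout*.

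Our lower bounds use the following extension of their two-candidate minimum-variance estimator. Here and below, $Z$ is a standard normal vector.

**Proposition 1 (Minimum-variance estimator).** *In the Gaussian model, let $X$ be $\sqrt J/\sigma$ times the vector of full row means, and let $F_r(x)=\mathbb Ef(x+\sqrt{1-r}\,Z)$. Then*
$$
T=\frac{\sigma}{\sqrt J}\big[X\cdot\nabla F_r(X)-r\,\Delta F_r(X)\big]\tag{2}
$$
*is unbiased for $\Theta^{(J)}$ and has the smallest variance among unbiased estimators at every $\mu$.*

Appendix A proves this and computes the variances of (1) and (2).

## 4 The sharp cost of unbiasedness

Let $Z_{(1)}\le\dots\le Z_{(M)}$ be the order statistics of $M$ independent standard normals. Let $e_N\asymp\sqrt L$ be the expected maximum of $N$ of them. Define
$$
\kappa_{M,N}=\sum_{i=1}^{M-1}(w_{i+1}-w_i)^2\sum_{l>i}\mathbb EZ_{(l)},
\qquad
\Pi=\frac{\kappa_{M,N}\,J}{\sqrt{\pi(K^2-J^2)}}.\tag{3}
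$$

**Theorem 1 (Gaussian risk for all pool sizes and depths).** *In the Gaussian model, the following hold for all $M\ge N\ge2$ and $1\le J<K$.*

**(a) Unbiased risk.** *Every balanced split estimator satisfies*
$$
\Pi-CpL\;\le\;\frac{K}{\sigma^2}\mathcal R^{\rm unb}\;\le\;\frac K{\sigma^2}\sup_\mu\operatorname{MSE}(\widehat\Theta)\;\le\;\Pi+CpL .
$$
*The lower bound holds for every unbiased estimator at equal means.*

**(b) Unrestricted risk.** *We have $\mathcal R^{\rm all}\asymp\sigma^2pL/K$. This order is attained by the cyclic estimator run at depth*
$$
J'=\min\{J,\;K-\lceil Kp/(4L)\rceil\}.
$$

**(c) Size of the constant.** *We have $p_2e_N/4\le\kappa_{M,N}\le p_2e_N$, with equality on the right if $M=N$ or $N=2$. Consequently*
$$
\mathcal R^{\rm unb}\asymp\sup_\mu\operatorname{MSE}(\widehat\Theta)\asymp
\frac{\sigma^2}{K}\left[\frac{N\log N}{M}+\frac{N^2}{M^2}\sqrt{\frac{K\log N}{K-J}}\right].\tag{4}
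$$

The estimators in (a) and (b) do not use $\sigma$. The theorem therefore also holds for unknown $\sigma$, with the loss divided by $\sigma^2$.

*Proof sketch.* The variance is governed by the squared Hessian of a smoothed version of $f$. This Hessian is a graph Laplacian whose edges record near-ties between candidates. Products of distinct edges contribute only $O(pL)$, however little we smooth. Squares of single edges are controlled by a second rank statistic, with weight increments $(w_{i+1}-w_i)^2$. A rearrangement inequality shows that its contribution is largest at equal means, where it equals $\kappa_{M,N}$. Appendix B gives the full proof. ∎

### 4.1 Sharp constants and the worst-case means

The next statement follows directly from Theorem 1.

**Corollary 1 (Price of unbiasedness).** *Uniformly in all parameters,*
$$
\frac{\mathcal R^{\rm unb}}{\mathcal R^{\rm all}}\asymp1+p\sqrt{\frac{K}{sL}} .
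$$
*Along any sequence of $(M,N,J,K)$ on which this ratio diverges, $\mathcal R^{\rm unb}\sim\sigma^2\Pi/K$, and every balanced split estimator attains this risk to first order. At $J=K-1$,*
$$
\mathcal R^{\rm unb}=\frac{\kappa_{M,N}\,\sigma^2}{\sqrt{2\pi K}}+O\!\left(\frac{\sigma^2pL}{K}\right).
$$

Since $\kappa_{2,2}=1/\sqrt\pi$, this recovers the two-candidate constant $1/(\pi\sqrt2)$. For other pools, Shah and Li's bounds place the constant between $p_2^2/(\pi\sqrt2)$ and $N^2(N-1)/(4\pi\sqrt2)$. Table 1 compares these with the true value.

**Table 1.** The limit of $\sqrt K\,\mathcal R^{\rm unb}/\sigma^2$ along $J=K-1$.

| $M$ | $N$ | Earlier lower bound | Limit $\kappa_{M,N}/\sqrt{2\pi}$ | Earlier upper bound |
|---|---|---|---|---|
| 2 | 2 | 0.225 | 0.225 | 0.225 |
| 4 | 2 | 0.00625 | 0.0375 | 0.225 |
| 16 | 2 | 0.0000156 | 0.00188 | 0.225 |
| 3 | 3 | 0.225 | 0.338 | 1.01 |
| 8 | 8 | 0.225 | 0.568 | 25.2 |

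Near the boundary $J=K$, the remainder can be found exactly. Let $Y,Y'$ be jointly Gaussian standard normal vectors with cross-covariance $\rho\,\mathrm{Id}$, and put
$$
\alpha(\rho)=\mathbb E[q(Y)\cdot q(Y')].
$$
This is the probability that two selections with correlated keys and independent subsets return the same candidate.

**Theorem 2 (Exact minimax risk).** *For each $M\ge N\ge2$ there are $r_0<1$ and $K_0<\infty$, depending only on $M,N$, such that the following hold in the Gaussian model.*

**(a)** *If $J/K\ge r_0$, the risk of $T$ is maximal precisely when all means are equal, and*
$$
\mathcal R^{\rm unb}=\frac{\sigma^2}{K}\big[\alpha(r)+r\alpha'(r)\big].
$$

**(b)** *If $J=K-1$ and $K\ge K_0$, the risk of Holdout is also maximal precisely at equal means. Its value there is*
$$
\frac{\sigma^2}{K}\left[\sum_iw_i^2+\alpha'\!\left(\frac{K-2}{K-1}\right)\right],
$$
*which is strictly larger than $\mathcal R^{\rm unb}$.*

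For example, at $N=2$ the bivariate normal orthant formula gives
$$
\alpha(\rho)=\frac1M+\frac{p_2}{\pi}\big[\arcsin\rho+(M-2)\arcsin(\rho/2)\big].
$$
At $M=N=2$ the two risks in Theorem 2 are the tied-mean risks computed by Shah and Li. The theorem shows that these are the worst-case risks near the boundary. Appendix C contains the proof.

### 4.2 Unequal variances and sub-Gaussian scores

A score law with mean $\mu_m$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{t(R_{m,1}-\mu_m)}\le e^{t^2\sigma^2/2}$ for all real $t$.

**Theorem 3 (Risk with candidate-specific noise).** *Let $\mathcal P$ be a class of $\sigma$-sub-Gaussian laws that contains every normal law with variance in $[0,\sigma^2]$. Allow each candidate any law in $\mathcal P$. Then the unbiased minimax risk, and the worst-case risk of every balanced split estimator, are both*
$$
\asymp\frac{\sigma^2}{K}\left[\frac{N\log N}{M}+\frac NM\sqrt{\frac{K\log N}{K-J}}\right].
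$$

Compared with (4), the boundary term loses one factor of $N/M$. With a common variance, a sudden change of winner needs two particular candidates in the subset. With unequal variances, many noiseless candidates can form a fixed threshold that a single noisy candidate crosses. Appendix D turns this example into the lower bound.

## 5 Practical evaluation

**Choice of splits.** Once the splits are balanced, adding more cannot improve the order of the worst-case risk. Nor can it improve the Gaussian leading constant when unbiasedness is costly. The $K$ cyclic splits suffice at every depth.

**Choice of pool size.** Under common Gaussian noise, unbiasedness costs only a constant factor exactly when $M$ is at least of order $N\sqrt{K/(sL)}$. Under candidate-specific noise, a larger pool shrinks both risk terms at the same rate.

**When bias is acceptable.** The plug-in estimator applies $f$ to the row means. At equal means its bias is $\sigma e_N/\sqrt K$ for every $M$, so it misses the minimax rate by a factor of order at least $M/N$. The slightly shallower cyclic estimator in Theorem 1(b) avoids this loss.

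**Bounded judges.** Scores in an interval of length $B$ are $(B/2)$-sub-Gaussian. The upper bound of Theorem 3 applies to them at every depth, including discrete scores with ties.

## 6 Related work

The closest work is Shah and Li (2026). The model, the split estimators, the rank weights, and the two-candidate theory are theirs. We also borrow their device of conditioning on the columns shared by two splits and studying a matrix of noise–selection covariances with zero row sums.

Estimator (2) combines Gaussian smoothing with the identity of Stein (1981). For coordinatewise threshold rules, the same construction is the ASSURE-CB estimator of Chen et al. (2025), which is a Rao–Blackwellized coupled bootstrap (Oliveira et al., 2021). Nachum et al. (2026) obtain error of order $\sqrt k/n$ for $k$-fold cross-validation of the majority rule, a close relative of the two-candidate boundary rate.

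Van Hasselt (2013) and Viakhirev et al. (2026) analyze cross-validation as an estimator of the largest mean, which is a different target. Schweisthal et al. (2026) study off-policy evaluation of BoN, which uses different data.

Our proofs use the variance drop lemma (Hoeffding, 1948; Madiman and Barron, 2007) and the noise-sensitivity bound of Ledoux (1994). The factor $\sqrt{\log N}$ is familiar from the Gaussian surface area of polytopes (Nazarov, 2003). Estimate (10) below is a second-moment version of that phenomenon.

## 7 Limitations and conclusion

All results assume independent scores. The term of order $pL$ is determined only up to universal constants, except in the range of Theorem 2, whose thresholds we do not compute. The lower bound in Theorem 3 uses normal laws and point masses, so it does not cover the class of bounded scores alone. We also leave open the minimax risk of biased estimators under unequal variances.

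Within these limits, the cost of unbiased BoN evaluation is determined jointly in pool size, subset size, selector depth, and sample size. Under common Gaussian noise its leading constant is explicit whenever the cost is unbounded, and cyclic splitting attains it.

## Appendix A. Proof of Proposition 1 and variance identities

Write $\phi_t,\Phi_t$ for the density and distribution function of $\mathcal N(0,t)$, omitting $t=1$. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|$.

### A.1 Standard tools

**(F1) Variance drop** (Madiman and Barron, 2007). Let $\xi_1,\dots,\xi_n$ be independent. Let $E$ be an independent random index set containing each index with probability at most $t$. If each $\psi_E$ is a square-integrable function of $(\xi_i)_{i\in E}$, then
$$
\operatorname{Var}(\mathbb E_E\psi_E)\le t\,\mathbb E_E\operatorname{Var}(\psi_E).
$$
Indeed, the Hoeffding component of $\psi_E$ on a nonempty set $B$ vanishes unless $B\subseteq E$, an event of probability at most $t$. Apply Cauchy–Schwarz to each component and sum.

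**(F2) Noise sensitivity** (Ledoux, 1994). Let $Y,Y'$ be $\rho$-correlated standard normal vectors, $0\le\rho\le1$, and let $\mathcal C$ be a polyhedron. Then
$$
\Pr(Y\in\mathcal C,\;Y'\notin\mathcal C)\le\frac{\arccos\rho}{\sqrt{2\pi}}\operatorname{Per}(\mathcal C),
$$
where $\operatorname{Per}(\mathcal C)$ is the integral of the standard normal density over $\partial\mathcal C$.

**(F3) Integration by parts** (Stein, 1981; Bellec and Zhang, 2021). Let $X\sim\mathcal N(h,r\,\mathrm{Id})$, and let $F,g$ be smooth with bounded derivatives of each positive order. Then $U=(X-h)\cdot\nabla F(X)-r\Delta F(X)$ satisfies
$$
\mathbb E[Ug(X)]=r\,\mathbb E[\nabla F\cdot\nabla g],\qquad
\mathbb EU^2=r\,\mathbb E|\nabla F|^2+r^2\,\mathbb E\|\nabla^2F\|^2 .
$$

**(F4) Maxima.** For $N$ centered $\tau$-sub-Gaussian variables, $\mathbb E\max_m\xi_m\le\tau\sqrt{2L}$. Also $\mathbb E\max_m|\xi_m|^k\le C(\tau^2L)^{k/2}$ for $1\le k\le4$.

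### A.2 Normalization

In Appendices A–C, multiply all scores by $\sqrt J/\sigma$ and put $h=\sqrt J\mu/\sigma$. Selection keys then have law $\mathcal N(h,\mathrm{Id})$, and the row means have law $\mathcal N(h,r\,\mathrm{Id})$. Dividing a risk in these units by $r$ gives $K/\sigma^2$ times the original risk.

For $0\le\rho\le1$ put
$$
F_\rho(x)=\mathbb Ef(x+\sqrt{1-\rho}\,Z),\qquad G=F_0,\qquad X_\rho\sim\mathcal N(h,\rho\,\mathrm{Id}).
$$
Then $\mathbb EF_\rho(X_\rho)=G(h)$, and the target is $\theta(h)=h\cdot\nabla G(h)$. Since $f$ is Lipschitz, $F_\rho$ has bounded derivatives of each positive order when $\rho<1$.

With all derivatives evaluated at $X_\rho$, define
$$
\begin{aligned}
A_h(\rho)&=\mathbb E|\nabla F_\rho|^2,& V_h(\rho)&=\operatorname{Var}(h\cdot\nabla F_\rho),\\
D_h(\rho)&=\mathbb E\|\nabla^2F_\rho\|^2,& Q_h(\rho)&=\mathbb E[h^\top\nabla^2F_\rho\nabla F_\rho].
\end{aligned}
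$$
The last two are used only for $\rho<1$.

For bounded $g$, Parseval's identity for Hermite polynomials reads
$$
\mathbb Eg(X_\rho)^2=\sum_{k\ge0}\frac{\rho^k}{k!}\|\nabla_h^k\,\mathbb Eg(X_\rho)\|^2 .
$$
It gives $A_h(\rho)=\sum_k\rho^k\|\nabla^{k+1}G(h)\|^2/k!$ and $D_h(\rho)=\sum_k\rho^k\|\nabla^{k+2}G(h)\|^2/k!$. It also shows that $V_h$ is a power series in $\rho$ with nonnegative coefficients and no constant term. Hence
$$
D_h=A_h',\qquad V_h(\rho)\le\rho V_h(1).\tag{5}
$$

### A.3 The minimum-variance estimator

In normalized units, $T=U+h\cdot\nabla F_r(X)$, with $U$ as in (F3) for $F=F_r$. Thus $\mathbb ET=\theta(h)$. The row means are complete and sufficient, so the Lehmann–Scheffé theorem proves Proposition 1. By (F3),
$$
\operatorname{Var}T=rA_h(r)+r^2D_h(r)+2rQ_h(r)+V_h(r).\tag{6}
$$

### A.4 Balanced splits

Let $I,I'$ be independent draws from a balanced distribution. Put $j=|I\setminus I'|\le\min(J,s)$ and $\rho=1-j/J$. Balance gives $\mathbb Ej=Kr(1-r)=rs$, so
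$$
\mathbb E\rho=\mathbb E\frac js=\mathbb E\frac{J(s-j)}{s^2}=r.\tag{7}
$$

Fix $I,I'$. Sum the centered columns over $I\cap I'$, $I\setminus I'$, $I'\setminus I$, and $(I\cup I')^c$, and divide by $J$. Call the results $X_\rho-h$, $\xi$, $\xi'$, and $\eta$. They are independent, with coordinate variances $\rho$, $j/J$, $j/J$, and $(s-j)/J$. The two split estimates are
$$
\Big(h+\tfrac Js(\eta+\xi')\Big)\cdot q(X_\rho+\xi),\qquad
\Big(h+\tfrac Js(\eta+\xi)\Big)\cdot q(X_\rho+\xi').
$$
Given $X_\rho$, the vector $q(X_\rho+\xi)$ has mean $\nabla F_\rho$, and the matrix $q(X_\rho+\xi)\xi^\top$ has mean $(j/J)\nabla^2F_\rho$. Multiply the two estimates, take expectations, subtract $\theta^2$, and average over $I,I'$. This gives
$$
\operatorname{Var}\widehat\Theta=\mathbb E_{I,I'}\left[V_h(\rho)+\frac{J(s-j)}{s^2}A_h(\rho)+\frac{2j}{s}Q_h(\rho)+\frac{j^2}{s^2}D_h(\rho)\right].\tag{8}
$$
The last two terms are absent when $j=0$.

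## Appendix B. Proof of Theorem 1

Write $\kappa=\kappa_{M,N}$. In B.1–B.3, fix $0\le\rho<1$ and put $\epsilon=1-\rho$ and $X=X_\rho$. Let $Y,Y'$ be conditionally independent $\mathcal N(X,\epsilon\,\mathrm{Id})$ vectors given $X$. Each has law $\mathcal N(h,\mathrm{Id})$. Let $S,S'$ be independent uniform size-$N$ subsets, and let $W,W'$ be their winners under $Y,Y'$.

### B.1 The Hessian of a rank statistic

For $m\ne n$, let $B_{mn}(y)$ count the indices $l\notin\{m,n\}$ with $y_l<(y_m+y_n)/2$.

Consider any $f_u(y)=\sum_iu_iy_{(i)}$. Its $m$th partial derivative is the weight $u_i$ of candidate $m$'s rank. Fix all keys except the $n$th. Suppose the $m$th key is $t$ and exceeds $b$ of the other fixed keys. If the $n$th key is $\mathcal N(x_n,\epsilon)$, the expected weight of $m$ is
$$
u_{b+1}+(u_{b+2}-u_{b+1})\Phi_\epsilon(t-x_n).
$$
Differentiate in $x_n$, integrate over the other keys, and use
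$$
\phi_\epsilon(t-x_m)\phi_\epsilon(t-x_n)=\phi_{2\epsilon}(x_m-x_n)\,\phi_{\epsilon/2}\big(t-\tfrac{x_m+x_n}2\big).
$$
With $B=B_{mn}(x+\sqrt\epsilon Z)$, the result is
$$
-\partial_{mn}\mathbb Ef_u(x+\sqrt\epsilon Z)=\phi_{2\epsilon}(x_m-x_n)\,\mathbb E[u_{B+2}-u_{B+1}].\tag{9}
$$
The rows of the Hessian sum to zero, because the coordinates of the gradient have constant sum.

For $u=w$ the increments are
$$
v(b)=w_{b+2}-w_{b+1}=\binom b{N-2}\Big/\binom MN\in[0,p_2].
$$
So $\nabla^2F_\rho$ is a graph Laplacian with edge weights $a_{mn}=-\partial_{mn}F_\rho\ge0$. Differentiating the winning probability within each subset gives a second expression,
$$
a_{mn}(x)=\mathbb E_S\Big[\mathbf 1\{m,n\in S\}\int\phi_\epsilon(t-x_m)\phi_\epsilon(t-x_n)\prod_{l\in S\setminus\{m,n\}}\Phi_\epsilon(t-x_l)\,dt\Big].\tag{9$'$}
$$

### B.2 The regular terms

Put $\lambda=\phi/\Phi$ and $\Lambda=\sum_{n\in S}\lambda(Y_W-h_n)$. We first show that
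$$
\mathbb E\Lambda^2\le CL.\tag{10}
$$

The function $g(z)=z+\lambda(z)=\mathbb E[z-Z_1\mid Z_1\le z]$ is positive. It is increasing, since $g'(z)=\operatorname{Var}(Z_1\mid Z_1\le z)$. For any $b$, the derivative of $\lambda(z)+g(b)\log\Phi(z)$ is $\lambda(z)(g(b)-g(z))$, so this function is maximal at $z=b$. Hence
$$
\lambda(z)\le\lambda(b)-g(b)\log\Phi(z).
$$
Take $b=\sqrt{2L}$, for which $\lambda(b)\le1/N$. Summing over $S$ gives
$$
\Lambda\le1+(b+1)\Big(-\log\prod_{n\in S}\Phi(Y_W-h_n)\Big).
$$
Given $S$, the product is the distribution function of the maximum evaluated at that maximum. Its negative logarithm is therefore standard exponential, which proves (10).

**Lemma 1 (Regular terms).** *For every $h$,*
$$
A_h(\rho)\le p,\qquad V_h(\rho)\le C\rho pL,\qquad |Q_h(\rho)|\le CpL,\qquad 0\le h^\top\nabla^2G(h)h\le CL^{3/2}.
$$
*The first two bounds also hold at $\rho=1$.*

*Proof.* The coordinates of $\nabla F_\rho$ lie in $[0,p]$ and sum to one, which bounds $A_h$.

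Next, $h\cdot q(Y)=\mathbb E_Sh_W$ and
$$
0\le\max_{m\in S}h_m-h_W\le2\max_{m\in S}|Y_m-h_m|.
$$
By (F1) and (F4), $V_h(1)\le CpL$. Now apply (5).

Let $\bar a_{mn}=\mathbb Ea_{mn}(X)=-\partial_{mn}G(h)$. This is (9′) with $\epsilon=1$ and $x=h$. Its integrand is symmetric in $m,n$ and equals
$$
\lambda(t-h_n)\cdot\phi(t-h_m)\prod_{l\in S\setminus\{m\}}\Phi(t-h_l).
$$
The factor after $\lambda(t-h_n)$ is the density of $\{W=m,\ Y_W\in dt\}$ given $S$. For $k=1,2$, insert the inequality $|h_m-h_n|^k\le2(|t-h_m|^k+|t-h_n|^k)$. Cauchy–Schwarz, (F4), and (10) give
$$
\sum_{m<n}\bar a_{mn}|h_m-h_n|^k\le2\,\mathbb E\big[|Y_W-h_W|^k\Lambda\big]\le CL^{(k+1)/2}.
$$
For $k=2$ the left side is $h^\top\nabla^2G(h)h$. The case $k=1$ bounds $Q_h$, because
$$
Q_h(\rho)=\mathbb E\sum_{m<n}a_{mn}(X)(h_m-h_n)(\partial_mF_\rho-\partial_nF_\rho)
$$
and the last factor is at most $p$ in absolute value. ∎

### B.3 The singular term

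**Lemma 2 (Singular term).** *For every $h$,*
$$
D_h(\rho)\le\frac{\kappa}{\sqrt{\pi(1-\rho^2)}}+CpL,\qquad
D_0(\rho)\ge\frac{\kappa}{\sqrt{\pi(1-\rho^2)}}-Cp^2L .
$$

*Proof.* The Laplacian structure gives
$$
D_h(\rho)=2\sum_{m\ne n}\mathbb Ea_{mn}(X)^2+\Xi_h(\rho),\qquad
\Xi_h(\rho)=\sum_{m,n,l\ \rm distinct}\mathbb E[a_{mn}(X)a_{ml}(X)]\ge0,
$$
where the sums run over ordered tuples.

**Distinct edges.** Expand $a_{mn}$ by (9′) using $(S,t)$, and expand $a_{ml}$ using $(S',t')$. Let $b_k(x)=\Phi_\epsilon(t-x)$ for $k\in S$ and $b_k=1$ otherwise. Define $\hat b_k$ in the same way from $(S',t')$, and put $\Psi_k=\mathbb E[b_k(X_k)\hat b_k(X_k)]$.

The expectation over $X$ factors over coordinates. Coordinate $m$ contributes the joint density of $(Y_m,Y'_m)$ at $(t,t')$. Each $k\notin\{m,n,l\}$ contributes $\Psi_k$. Coordinate $n\in S$ contributes
$$
\phi(t-h_n)\,\mathbb E[\hat b_n(X_n)\mid Y_n=t]
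\le\phi(t-h_n)\,\mathbb E[\hat b_n(X_n)\mid Y_n\le t]
=\lambda(t-h_n)\Psi_n .
$$
The inequality holds because $\hat b_n$ is nonincreasing and the law of $X_n$ given $Y_n=t$ is stochastically nondecreasing in $t$. Likewise, coordinate $l\in S'$ contributes at most $\lambda(t'-h_l)\Psi_l$.

For $m\in S\cap S'$, the product $\prod_{k\ne m}\Psi_k$ is the probability that $m$ wins both selections, given that its keys are $(t,t')$. Define $\Lambda'$ from $(S',Y')$ as $\Lambda$ was defined from $(S,Y)$. Summing over $m,n,l$ gives
$$
\Xi_h(\rho)\le\mathbb E[\mathbf 1\{W=W'\}\Lambda\Lambda']
\le\mathbb E[\mathbf 1\{W=W'\}\Lambda^2]
\le\mathbb E[\mathbf 1\{W\in S'\}\Lambda^2]
\le CpL.\tag{11}
$$
The second step uses $2\Lambda\Lambda'\le\Lambda^2+\Lambda'^2$ and symmetry. The last uses (10) and the independence of $S'$ from $(S,Y)$.

**Single edges.** Put $\pi_{mn}=\mathbb E[v(B_{mn}(Y))\mid X]$. By (9), $a_{mn}(X)=\phi_{2\epsilon}(X_m-X_n)\pi_{mn}$. The variable $\pi_{mn}$ depends on $X_m,X_n$ only through their sum, so it is independent of their difference. A Gaussian integral gives
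$$
\mathbb E\,\phi_{2\epsilon}(X_m-X_n)^2=\frac{\phi_{1+\rho}(h_m-h_n)}{2\sqrt{2\pi\epsilon}} .
$$
Therefore
$$
D_h(\rho)=\frac{\Gamma_h(\rho)}{\sqrt{\pi(1-\rho^2)}}+\Xi_h(\rho),\qquad
\Gamma_h(\rho)=\frac1{2\sqrt\pi}\sum_{m\ne n}e^{-\frac{(h_m-h_n)^2}{2(1+\rho)}}\,\mathbb E\pi_{mn}^2 .\tag{12}
$$
By Jensen's inequality and $1+\rho\le2$,
$$
\Gamma_h(\rho)\le\Gamma_h(1):=\sum_{m\ne n}\phi_2(h_m-h_n)\,\mathbb E\,v(B_{mn}(Y))^2 .
$$

Define nondecreasing weights by $u_1=0$ and $u_{i+1}-u_i=(w_{i+1}-w_i)^2$. Let $\widetilde G(h)=\mathbb Ef_u(h+Z)$. Formula (9) at $\epsilon=1$ shows that $\Gamma_h(1)=\Delta\widetilde G(h)$. The vector $\nabla f_u$ is almost everywhere a permutation of $u$. Integration by parts and the rearrangement inequality thus give
$$
\Gamma_h(1)=\mathbb E[Z\cdot\nabla f_u(h+Z)]\le\sum_iu_i\,\mathbb EZ_{(i)}=\kappa,\tag{13}
$$
with equality at $h=0$. Together, (11)–(13) prove the upper bound.

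**Equal means.** Let $h=0$. By (12) and (13),
$$
\kappa-\Gamma_0(\rho)=\frac{M(M-1)}{4\sqrt\pi}\,\mathbb E\big[v(B_{12}(Y))-v(B_{12}(Y'))\big]^2 .
$$
This is zero for $N=2$, since $v$ is then constant.

For $N\ge3$, let $E$ be a uniform $(N-2)$-subset of $\{3,\dots,M\}$, and put
$$
\mathcal C_E=\{y:\ y_l<(y_1+y_2)/2\text{ for all }l\in E\}.
$$
Then $v(B_{12}(y))=p_2\Pr_E(y\in\mathcal C_E)$. By Jensen's inequality, the expected square above is at most $2p_2^2\Pr(Y\in\mathcal C_E,\ Y'\notin\mathcal C_E)$.

The polyhedron $\mathcal C_E$ has $N-2$ faces, each defined by a linear form of norm $\sqrt{3/2}$. The midpoint $(Y_1+Y_2)/2$ has density $2\sqrt\pi\,\phi^2$. Hence
$$
\operatorname{Per}(\mathcal C_E)=\sqrt{6\pi}\,(N-2)\int\phi^3\Phi^{N-3}\le\frac{CL}{N^2}.
$$
The last step is (10), since $\mathbb E\Lambda^2=N^3\int\phi^3\Phi^{N-3}$ at $h=0$.

Now use (F2), the identity $M(M-1)p_2=N(N-1)$, and $\arccos\rho\le\frac\pi2\sqrt{1-\rho^2}$. They give
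$$
\kappa-\Gamma_0(\rho)\le Cp_2L\sqrt{1-\rho^2}.
$$
The lower bound follows from (12) and $\Xi_0\ge0$. ∎

### B.4 Size of the constant

Let $B_t\sim\operatorname{Binomial}(M-2,\Phi(t))$. Equality in (13) at $h=0$ gives
$$
\kappa=M(M-1)\int\phi(t)^2\,\mathbb E\,v(B_t)^2\,dt .
$$
We have $\mathbb Ev(B_t)=p_2\Phi(t)^{N-2}$. Integration by parts gives $e_n=n(n-1)\int\phi^2\Phi^{n-2}$ for $n\ge2$.

The bound $v^2\le p_2v$ yields $\kappa\le p_2e_N$. Equality holds if $M=N$ or $N=2$, because $v$ then takes values in $\{0,p_2\}$. Jensen's inequality yields
$$
\kappa\ge p_2N(N-1)\int\phi^2\Phi^{2N-4}=\frac{p_2N(N-1)}{(2N-2)(2N-3)}\,e_{2N-2}\ge\frac{p_2e_N}4 .
$$
In particular, $\kappa\asymp p^2\sqrt L$ and $\kappa\le CpL$.

### B.5 Unbiased risk

At $h=0$, equation (6) and Lemma 2 give
$$
\operatorname{Var}T/r\ge rD_0(r)\ge\Pi-Cp^2L .
$$
Proposition 1 extends this bound to every unbiased estimator. Adding a constant to all means leaves (6) unchanged, so it holds at any equal means.

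For the upper bound, apply Lemma 1 and (7) to (8). The first three terms contribute at most $CrpL$. For $j\ge1$ we have $1-\rho^2=j(2J-j)/J^2$, so Lemma 2 gives
$$
\frac{j^2}{s^2}D_h(\rho)\le\frac js\left[\frac\kappa{\sqrt\pi}\cdot\frac Js\sqrt{\frac j{2J-j}}+CpL\right].
$$
We claim that
$$
\frac Js\sqrt{\frac j{2J-j}}\le\frac J{\sqrt{s(2J+s)}}+1 .
$$
If $s>J$, the left side is at most one. If $s\le J$, it is at most $J/\sqrt{s(2J-s)}$, and the mean value theorem gives
$$
\frac J{\sqrt s}\Big[(2J-s)^{-1/2}-(2J+s)^{-1/2}\Big]\le\sqrt{s/J}\le1 .
$$
This proves the claim. Since $s(2J+s)=K^2-J^2$, $\mathbb E(j/s)=r$, and $\kappa\le CpL$, we obtain $\operatorname{Var}\widehat\Theta/r\le\Pi+CpL$. Part (a) follows.

### B.6 Allowing bias

**Upper bound.** We use the original units in this paragraph. Put $x=Kp/(4L)\le0.37K$. If $J'<J$, then $\lceil x\rceil\ge s+1\ge2$, so $\lceil x\rceil\le2x$. In that case $J'\ge K/4$ and $J-J'\le\lceil x\rceil-1\le x$. In all cases $1\le J'<K$ and $K-J'\ge x$.

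By part (a), the cyclic estimator at depth $J'$ has variance at most
$$
\frac{\sigma^2}K\Big(\kappa\sqrt{K/x}+CpL\Big)\le\frac{C\sigma^2pL}K .
$$
The formula $\Theta^{(t)}=\mu\cdot\nabla G(\sqrt t\,\mu/\sigma)$ extends the target to real $t>0$. With $h_t=\sqrt t\,\mu/\sigma$, Lemma 1 gives
$$
0\le\frac{d\Theta^{(t)}}{dt}=\frac{\sigma}{2t^{3/2}}\,h_t^\top\nabla^2G(h_t)h_t\le\frac{C\sigma L^{3/2}}{t^{3/2}} .
$$
The bias is zero if $J'=J$. Otherwise its absolute value is at most $C\sigma x(L/K)^{3/2}\le C\sigma p\sqrt{L/K}$. The risk is therefore at most $C\sigma^2pL/K$.

**Lower bound.** Return to normalized units. If $|h-h'|^2\le r$, the two data laws have Kullback–Leibler divergence at most $1/2$. Their total variation distance is then at most $1/2$. Le Cam's two-point bound shows that every estimator has risk at least $(\theta(h)-\theta(h'))^2/8$ at one of them. It suffices to find such a pair with $(\theta(h)-\theta(h'))^2\ge crpL$.

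Let $N_0$ be a sufficiently large universal constant. If $N<N_0$, take $h=0$ and $h'=\sqrt{r/M}\,\mathbf 1$. The squared difference of the targets is $r/M\ge crpL$.

If $N\ge N_0$, define $a$ by $1-\Phi(a)=1/N$. Then $a\ge\max(4,\sqrt L)$. Mark $k=\lceil M/N\rceil$ candidates, give them mean $t$, and give the others mean zero. Note that $1\le kp\le2$. The target is $t\psi(t)$, where $\psi(t)$ is the probability that a marked candidate wins.

The subset contains a marked candidate with probability at least $1-e^{-1}$. A marked candidate wins if one of them exceeds $a$ and no unmarked one does. Thus
$$
\psi(a)\ge(1-e^{-1})\cdot\tfrac12\cdot(1-1/N)^{N-1}>0.11 .
$$
At $t=a-4$, a marked win requires either a marked key in $S$ above $a-1$, or all $N$ keys at most $a-1$. Thus
$$
\psi(a-4)\le2(1-\Phi(3))+\Phi(a-1)^N\le0.01 .
$$
The last step holds for large $N_0$, because $N(1-\Phi(a-1))\to\infty$.

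The target therefore rises by at least $a/10$ on $[a-4,a]$. Divide this interval into $\lceil4\sqrt{k/r}\,\rceil\le5\sqrt{k/r}$ equal pieces. The endpoints of each piece satisfy $|h-h'|^2\le r$. On some piece the target changes by at least $(a/50)\sqrt{r/k}$, whose square is at least $crpL$. This proves part (b).

Finally, (a) and (b) give
$$
K\mathcal R^{\rm unb}/\sigma^2\ge\max(\Pi-CpL,\;cpL),
$$
which is at least a universal multiple of $\Pi+pL$. By B.4, $\Pi+pL\asymp pL+p^2\sqrt{L/(1-r)}$. This proves (4). ∎

## Appendix C. Proof of Theorem 2

Fix $M,N$. Constants with subscripts may depend on them. Adding a constant to all coordinates of $h$ leaves every term of (6), (8), and (12) unchanged, so we compare $0$ with $h\perp\mathbf 1$. Put $d(h)=\min(1,|h|^2)$, and let $\rho\ge1/2$.

**Two observations.** Let $\|\psi\|_{C^2}$ be the supremum over $\mathbb R^M$ of $|\psi|$, $|\nabla\psi|$, and the operator norm of $\nabla^2\psi$.

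First, if $g\ge0$ and $\psi(h)=\mathbb Eg(h+\sqrt\rho Z)$ with $1/2\le\rho\le1$, then
$$
\|\psi\|_{C^2}\le C_1\sup_h\psi(h).\tag{14}
$$
Indeed, $\nabla\psi=\rho^{-1/2}\mathbb E[gZ]$ and $\nabla^2\psi=\rho^{-1}\mathbb E[g(ZZ^\top-\mathrm{Id})]$. Both $|Z|$ and the operator norm of $ZZ^\top-\mathrm{Id}$ are at most $\sum_m2\cosh Z_m$. Moreover, $\mathbb E[ge^{\pm Z_m}]$ is $e^{1/2}$ times the value of $\psi$ at a translate of $h$.

Second, suppose $\psi$ is invariant under permutations and under adding constants. Then $\nabla\psi(0)$ is both parallel and orthogonal to $\mathbf 1$, so it vanishes. Hence
$$
|\psi(h)-\psi(0)|\le2\|\psi\|_{C^2}\,d(h),\qquad |h\cdot\nabla\psi(h)|\le\|\psi\|_{C^2}|h|^2.\tag{15}
$$

**The regular terms vary by a bounded amount.** Both $A_h(\rho)$ and $\Xi_h(\rho)$ have the form required in (14). They are bounded uniformly in $h,\rho$ by Lemma 1 and (11). Also $2Q_h=h\cdot\nabla_hA_h$ and $V_h(1)\le|h|^2$, and both $Q_h$ and $V_h(1)$ are bounded by Lemma 1. Thus, uniformly in $\rho\in[1/2,1)$,
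$$
|A_h(\rho)-A_0(\rho)|+|\Xi_h(\rho)-\Xi_0(\rho)|+|Q_h(\rho)|+V_h(1)\le C_2\,d(h).\tag{16}
$$

**The singular term has a strict maximum.** The function $f_u$ in (13) is positively homogeneous of degree one. So (13) can be written as $\Gamma_h(1)=\widetilde G(h)-h\cdot\nabla\widetilde G(h)$. Differentiating along a ray gives
$$
\Gamma_0(1)-\Gamma_h(1)=\int_0^1t\,h^\top\nabla^2\widetilde G(th)\,h\,dt .
$$
By (9), $\nabla^2\widetilde G$ is a Laplacian with continuous edge weights. They are strictly positive because $v(M-2)>0$. The Hessian is therefore positive semidefinite everywhere. Over the unit ball it is uniformly positive definite on $\mathbf 1^\perp$. Hence
$$
\Gamma_0(1)-\Gamma_h(1)\ge2c_1d(h)
$$
for some $c_1>0$.

We next show that $h\mapsto\Gamma_h(1)-\Gamma_h(\rho)$ tends to zero in $C^2$ as $\rho\uparrow1$. The exponential factors in (12) converge in $C^2$. The function $\mathbb Ev(B_{mn}(Y))^2$ has finite $C^2$ norm by (14). Finally,
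$$
\mathbb Ev(B_{mn}(Y))^2-\mathbb E\pi_{mn}^2
=\mathbb E\operatorname{Var}\big(v(B_{mn}(Y))\mid X\big)
\le\Pr\big(B_{mn}(Y)\ne B_{mn}(Y')\big)\le M\arccos\rho .
$$
The last bound is (F2) applied to $M-2$ half-spaces, and it is uniform in $h$. The expected conditional variance has the form required in (14), so it tends to zero in $C^2$.

By (15), for all $\rho$ sufficiently close to one,
$$
\Gamma_0(\rho)-\Gamma_h(\rho)\ge c_1d(h).\tag{17}
$$

**Part (a).** Equations (5), (6), (12), (16), and (17) give
$$
\frac{\operatorname{Var}_0T-\operatorname{Var}_hT}{r}\ge\left(\frac{c_1r}{\sqrt{\pi(1-r^2)}}-C_3\right)d(h).
$$
For $r$ close to one, this is positive for every nonzero $h\perp\mathbf 1$. By Proposition 1, the unbiased minimax risk is $\sup_h\operatorname{Var}_hT=\operatorname{Var}_0T$. Since $A_0=\alpha$ and $D_0=\alpha'$, equation (6) gives the stated value.

**Part (b).** For Holdout, $j=0$ with probability $1/K$ and $j=1$ otherwise. With $\rho=1-1/J$, equation (8) becomes
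$$
\frac{\operatorname{Var}\widehat\Theta}{r}=\sum_iw_i^2+D_h(\rho)+2Q_h(\rho)+V_h(\rho)+\frac{V_h(1)}J .
$$
The same comparison shows that $h=0$ is the unique maximizer in $\mathbf 1^\perp$ for large $K$. The value there is as stated.

By sufficiency and completeness, $\operatorname{Var}_0\widehat\Theta=\operatorname{Var}_0T+\mathbb E_0(\widehat\Theta-T)^2$. Suppose the last term were zero. Holdout is linear on an open set of score matrices and $T$ is real-analytic, so $T$ would be linear. Then $\theta$ would be linear and symmetric with $\theta(\mathbf 1)=1$, hence equal to the pool mean. But $\theta(t,0,\dots,0)/t\to p>1/M$ as $t\to\infty$. This contradiction proves the strict inequality. ∎

## Appendix D. Proof of Theorem 3

### D.1 Upper bound

We use the original units. The estimator is an average over $S$ of balanced split estimators that each use only the rows in $S$. Applying (F1) to the rows supplies the factor $p$. It remains to prove, for $M=N$, that
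$$
\operatorname{Var}\widehat\Theta\le\frac{C\sigma^2}K\Big(L+\sqrt{JL/s}\Big).\tag{18}
$$

Let $\varepsilon_k$ be the centered $k$th column. Write $\widehat\Theta=H_1+H_2$, where
$$
H_1=\mathbb E_I[\mu\cdot q(\bar R_I)],\qquad H_2=\mathbb E_I[\bar\varepsilon_{I^c}\cdot q(\bar R_I)].
$$

**Signal term.** We have $0\le\max_m\mu_m-\mu\cdot q(\bar R_I)\le2\max_m|\bar\varepsilon_{m,I}|$. Applying (F1) to the columns, and then (F4), gives $\operatorname{Var}H_1\le Cr\sigma^2L/J=C\sigma^2L/K$.

**Noise term.** Fix $I,I'$ and put $j=|I\setminus I'|$. Let $\xi,\xi',\eta$ be the sums of $\varepsilon_k$ over $I\setminus I'$, $I'\setminus I$, and $(I\cup I')^c$. Put
$$
X=J\mu+\sum_{k\in I\cap I'}\varepsilon_k,\qquad \Sigma_{mn}=\mathbb E[\xi_mq_n(X+\xi)\mid X].
$$
The vectors $X,\xi,\xi',\eta$ are independent, and $\eta$ is centered with independent coordinates. The expected product of the $I$ and $I'$ terms of $H_2$ is therefore
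$$
\frac1{s^2}\Big(\sum_m\mathbb E\eta_m^2\;\mathbb E[q_m(X+\xi)q_m(X+\xi')]+\mathbb E\sum_{m,n}\Sigma_{mn}\Sigma_{nm}\Big).
$$
The first sum is at most $(s-j)\sigma^2$.

For $m\ne n$, the weight $q_n$ is nonincreasing in the $m$th key, including at ties. Since $\xi_m$ is centered and independent of the other coordinates, $\Sigma_{mn}\le0$. The rows of $\Sigma$ sum to zero, and $|\Sigma_{mn}|\le\sigma\sqrt j$. Hence
$$
\sum_{m,n}\Sigma_{mn}\Sigma_{nm}\le\sigma\sqrt j\sum_{m,n}|\Sigma_{mn}|=2\sigma\sqrt j\operatorname{tr}\Sigma .
$$
The columns in $I$ are exchangeable, so (F4) gives
$$
\mathbb E\operatorname{tr}\Sigma=j\,\mathbb E[\bar\varepsilon_I\cdot q(\bar R_I)]\le j\sigma\sqrt{2L/J}.
$$
Average over $I,I'$, using $j\le s$ and $\mathbb Ej=rs$. This gives
$$
\operatorname{Var}H_2\le\frac{\sigma^2}K\Big(1+2\sqrt{2JL/s}\Big).
$$
The bounds on $H_1$ and $H_2$ prove (18).

### D.2 Lower bound

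Let $\mathcal R$ be the unbiased minimax risk over $\mathcal P$, and put $\epsilon=1-r$. The class contains the Gaussian model, so Theorem 1(b) gives
$$
K\mathcal R/\sigma^2\ge cpL.\tag{19}
$$
If $\epsilon>\min(1/2,1/L)$, then $\sqrt{L/\epsilon}\le CL$ and (19) suffices. Assume from now on that $\epsilon\le\min(1/2,1/L)$, and use the units of A.2.

**A threshold submodel.** Define $a\ge0$ by $1-\Phi(a)=1/N$. Standard normal tail bounds give $a^2\le2L$ and $\phi(a)\ge c\sqrt L/N$ for all $N\ge2$.

Give the first $n=\lfloor M/2\rfloor$ candidates Gaussian scores of the largest allowed variance, with unknown means $h\in\mathbb R^n$. Give the other candidates the constant score $a$. The first $n$ row means $X\sim\mathcal N(h,r\,\mathrm{Id})$ are complete and sufficient in this submodel.

Put $F(x)=\mathbb Ef(x+\sqrt\epsilon Z,a\mathbf 1)$ for $x\in\mathbb R^n$. As in A.3, the minimum-variance unbiased estimator in the submodel is $T_1+T_2$, where
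$$
T_1=X\cdot\nabla F(X)-r\Delta F(X),\qquad T_2=a\big(1-\mathbf 1\cdot\nabla F(X)\big).
$$
We evaluate its variance at $h=0$.

Let $Y=(X+\sqrt\epsilon Z,a\mathbf 1)$ be the keys. Then $\mathbf 1\cdot\nabla F(X)$ is the conditional expectation given $X$ of $\Pr_S(\text{a noisy candidate wins under }Y)$. By (F1), $\operatorname{Var}T_2\le a^2p\le2pL$. By (F3) and Jensen's inequality,
$$
\operatorname{Var}T_1\ge r^2\sum_{m\le n}\mathbb E\Big[\big(\mathbb E[\partial_{mm}F(X)\mid X_m]\big)^2\Big].\tag{20}
$$

**The jump at the threshold.** For $m\le n$ and $y\ne a$, put
$$
g(y)=\mathbb E[q_m(Y)\mid Y_m=y]=p\Pr\Big(\max_{l\in S\setminus\{m\}}Y_l<y\;\Big|\;m\in S\Big).
$$
Given $m\in S$, the subset contains a constant candidate with probability at least $1/2$. Given such a subset, all its other noisy keys lie below $a$ with probability at least $(1-1/N)^{N-1}\ge1/e$. So the nondecreasing function $g$ jumps by at least $p/(2e)$ at $a$. Consequently
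$$
\mathbb E[\partial_{mm}F(X)\mid X_m=x]=\int\phi_\epsilon(x-y)\,dg(y)\ge\frac p{2e}\,\phi_\epsilon(x-a).
$$
Since $(1-\epsilon/2)^{-1}\le1+\epsilon$ and $\epsilon a^2\le2$,
$$
\mathbb E\,\phi_\epsilon(X_m-a)^2=\frac{\phi_{1-\epsilon/2}(a)}{2\sqrt{\pi\epsilon}}\ge\frac{\phi(a)}{2e\sqrt{\pi\epsilon}}\ge\frac cN\sqrt{\frac L\epsilon}.
$$
Insert these bounds in (20), using $r\ge1/2$ and $n\ge M/3$. We obtain $\operatorname{Var}T_1\ge cp\sqrt{L/\epsilon}$.

An estimator that is unbiased over $\mathcal P$ is unbiased in the submodel. Hence
$$
\frac{K\mathcal R}{\sigma^2}\ge\frac{J\mathcal R}{\sigma^2}\ge\operatorname{Var}(T_1+T_2)\ge\tfrac12\operatorname{Var}T_1-\operatorname{Var}T_2\ge cp\sqrt{L/\epsilon}-2pL .
$$
Combining this with (19) gives $K\mathcal R/\sigma^2\ge cp\big(L+\sqrt{KL/s}\big)$, as required. ∎
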